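# Sharp Error Bounds for $l^p$-Norm Multiple Kernel Learning with Misspecified Targets and Arbitrary Noise Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $l^p$-norm multiple kernel learning with least square loss, Lv and Zhu proved the rate $m^{-\min\{2\beta/(2\beta+(1+\beta)v),\,\beta\}}$ when the regularization error is $O(\lambda^\beta)$ and the empirical entropy is $O(\epsilon^{-v})$. We show that, under the same conditions, the same algorithm has expected error of order at most
$$
\Big(\frac{\nu}{m}\Big)^{2\beta/(2\beta+v)}+\Big(\frac1m\Big)^{2\beta/(2\beta+(1-\beta)v)},
$$
where $\nu$ is a Lorentz norm of the conditional variance. The bound holds for all $0<\beta\le1$, all $0<v<2$ and every input distribution, and it has no logarithmic factor. A validated version attains it with confidence $1-\delta$ at the additive cost $\log(2/\delta)/m$, without knowing $\beta$, $v$, $\nu$ or $\delta$. We prove matching minimax lower bounds for every prescribed tail of the conditional variance. For noiseless data and $\beta<1$, the rate is polynomially faster than any rate that eigenvalue decay alone can guarantee.

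## 1. Introduction

### 1.1. Overview of Learning Rates for Multiple Kernels

Multiple kernel learning (MKL) fits a function and a nonnegative combination of given kernels at the same time [2]. Its $l^p$-norm version constrains the $l^p$ norm of the combination [3]. We study how fast this method learns under the least square loss.

Let $X$ be a compact metric space and $\rho$ a distribution on $X\times[-T,T]$ with marginal $\rho_X$. We observe $m$ independent draws $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Write
$$
\mathcal E(f)=\mathbb E(f(x)-y)^2,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad f_\rho(x)=\mathbb E(y\mid x).
$$
The excess error $\mathcal E(f)-\mathcal E(f_\rho)$ equals $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

Lv and Zhu [1, Theorem 4.1] assumed that the regularization error is $O(\lambda^\beta)$ and that the logarithm of the empirical covering number is $O(\epsilon^{-v})$. With confidence $1-\delta$, they bounded the excess error of projected $l^p$-norm MKL by a multiple of
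$$
\log(2/\delta)\;m^{-\min\{2\beta/(2\beta+(1+\beta)v),\ \beta\}}. \tag{1.1}
$$
The benchmark elsewhere in the literature is the exponent $2\beta/(2\beta+v)$. It is known for MKL with $\beta=1$ under restrictions on the correlation of the kernels [4, 5]. For one kernel it is known under a sup-norm condition [6], and for a randomized algorithm without that condition [7]. This exponent is optimal for noise of constant size. Jun, Cutkosky and Orabona [7] obtained an acceleration for small $\mathcal E(f_\rho)$ and asked for lower bounds when $\mathcal E(f_\rho)=0$.

We determine the optimal rate under the conditions of [1] for every level and distribution of the noise variance. The starting point is that the covering condition applies to every subsample. We apply it to the points with large noise, and to the points that are poorly predicted from earlier ones. These two subsamples produce the two terms of the rate.

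### 1.2. Algorithm and Main Consequence

Let $K_1,\dots,K_M$ be Mercer kernels on $X$ with $K_j(x,x)\le\kappa^2$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K=\sum_jK_j$. It is separable. For $p\in[1,\infty]$ put $q=2p/(p+1)\in[1,2]$ and
$$
\|f\|_{2,q}=\min\Big\{\Big(\sum_j\|f_j\|_{K_j}^q\Big)^{1/q}:\ f=\sum_jf_j,\ f_j\in\mathcal H_{K_j}\Big\}.
$$
Since $\|f\|_{2,2}=\|f\|_K$ [8], comparison of $l^q$ norms gives
$$
\|f\|_K\le\|f\|_{2,q}\le M^{1/q-1/2}\|f\|_K,\qquad \|f\|_\infty\le\kappa M^{1-1/q}\|f\|_{2,q}. \tag{1.2}
$$
In block-norm form [1, 9], the $l^p$-norm MKL algorithm is
$$
f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{2,q}^2\big\}. \tag{1.3}
$$
Any measurable choice of minimizer is allowed.

*Definition 1.1.* The projection of a function $f$ is $\pi(f)=\max\{-T,\min\{T,f\}\}$.

For $0\le\nu\le T^2$ define
$$
\epsilon_m(\nu)=\Big(\frac{\nu}{m}\Big)^{2\beta/(2\beta+v)}+\Big(\frac1m\Big)^{2\beta/(2\beta+(1-\beta)v)}. \tag{1.4}
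$$
We first state the special case of our results in which only the Bayes risk is prescribed.

**Theorem 1.2.** *Assume the regularization error condition (2.2) and the capacity condition (3.1). Suppose $\mathcal E(f_\rho)\le\mathcal E_*\le T^2$, and put $\nu=T^{2-v}\mathcal E_*^{v/2}$. With $\lambda=\epsilon_m(\nu)^{1/\beta}$,*
$$
\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C\bigg\{\Big(\frac{\mathcal E_*^{v/2}}{m}\Big)^{2\beta/(2\beta+v)}+\Big(\frac1m\Big)^{2\beta/(2\beta+(1-\beta)v)}\bigg\},
$$
*where $C$ is independent of $m$ and $\mathcal E_*$. For every kernel family whose empirical entropy has exact order $\epsilon^{-v}$, this is the minimax rate over these distributions, uniformly in $m$ and $\mathcal E_*$.*

For example, take $v=1$ and $\beta=1/2$. The rate (1.1) is $m^{-2/5}$, and the rate of [7] is at best $m^{-1/2}$ even without noise. Theorem 1.2 moves from $m^{-1/2}$ to $m^{-2/3}$ as the noise vanishes.

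The general upper bounds are in Section 4 and the lower bounds are in Section 5. Throughout, we write
$$
s=\frac v2,\qquad r=\frac1{1-s},\qquad \theta=\beta+s-s\beta,\qquad \Lambda=m\lambda .
$$
Thus $\beta\le\theta\le1$ and $\epsilon_m(\nu)=(\nu/m)^{\beta/(\beta+s)}+m^{-\beta/\theta}$.

## 2. Key Error Analysis

*Definition 2.1.* The regularization error is
$$
\mathcal A_q(\lambda)=\min_{f\in\mathcal H}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_{2,q}^2\big\}, \tag{2.1}
$$
and $f_\lambda$ denotes a minimizer. As in [1], we assume that for some $0<\beta\le1$ and $C_\beta>0$,
$$
\mathcal A_q(\lambda)\le C_\beta\lambda^\beta\qquad\text{for all }\lambda>0. \tag{2.2}
$$
When $\beta<1$, the target need not belong to $\mathcal H$.

Put $\|f\|_{\mathbf x}^2=\frac1m\sum_if(x_i)^2$ and $\xi_i=y_i-f_\rho(x_i)$. Let $\mathbf K=(K(x_i,x_j))_{i,j\le m}$ and $H=\mathbf K(\mathbf K+\Lambda)^{-1}$. The sample enters our decomposition through
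$$
\mathcal S_1=\frac1m\,\xi^\top H\xi,\qquad \mathcal S_2=\|f_\lambda-f_\rho\|_{\mathbf x}^2+\lambda\|f_\lambda\|_{2,q}^2 .
$$
Note that $\mathbb E\mathcal S_2=\mathcal A_q(\lambda)$.

**Proposition 2.2.** *The function $g=f_{\mathbf z}-f_\lambda$ satisfies*
$$
\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le2\int\min\{g^2,4T^2\}\,d\rho_X+2\mathcal A_q(\lambda), \tag{2.3}
$$
$$
\|g\|_{\mathbf x}^2+\lambda\|g\|_K^2\le16\mathcal S_1+8\mathcal S_2. \tag{2.4}
$$

*Proof.* The projection is 1-Lipschitz and fixes $f_\rho$. Hence $|\pi(f_{\mathbf z})-f_\rho|\le\min\{|g|,2T\}+|f_\lambda-f_\rho|$, which gives (2.3).

Let $D$ be the left side of (2.4), and let $R:\mathcal H\to\mathbb R^m$ be evaluation at the sample. Then $RR^*=\mathbf K$ and $R(R^*R+\Lambda)^{-1}R^*=H$. The Cauchy–Schwarz inequality for the form $R^*R+\Lambda$ gives
$$
\frac1m\sum_i\xi_ig(x_i)=\frac1m\langle g,R^*\xi\rangle_K\le\sqrt{D\mathcal S_1}.
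$$
Comparing $f_{\mathbf z}$ with $f_\lambda$ in (1.3) and expanding the squares, we get
$$
\|f_{\mathbf z}-f_\rho\|_{\mathbf x}^2+\lambda\|f_{\mathbf z}\|_{2,q}^2\le\mathcal S_2+2\sqrt{D\mathcal S_1}.
$$
By the triangle inequality and (1.2), $D$ is at most twice the left side plus $2\mathcal S_2$. So $D\le4\mathcal S_2+4\sqrt{D\mathcal S_1}\le4\mathcal S_2+D/2+8\mathcal S_1$. □

It remains to bound $\mathcal S_1$ and to compare the integral in (2.3) with the empirical quantity in (2.4).

## 3. Estimation on Sample Error

Let $B_1$ be the unit ball of $\mathcal H$. For $\mathbf u\in X^n$, let $\mathcal N_{2,\mathbf u}(B_1,\epsilon)$ be the $\epsilon$-covering number of $\{(f(u_i))_{i\le n}:f\in B_1\}$ in $\mathbb R^n$, with the Euclidean metric divided by $\sqrt n$. The empirical covering number $\mathcal N_2(B_1,\epsilon)$ is its supremum over $n$ and $\mathbf u$.

*Assumption 3.1.* For some $0<v<2$ and $a>0$,
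$$
\log\mathcal N_2(B_1,\epsilon)\le a\epsilon^{-v}\qquad\text{for all }\epsilon>0. \tag{3.1}
$$

This is Assumption 3.5 of [1]. If it is imposed on the unit ball of $\|\cdot\|_{2,q}$ instead, then by (1.2) it holds for $B_1$ with $a$ replaced by $aM^{v(1/q-1/2)}$. Below, $C_v$ denotes constants depending only on $v$, and $C$ denotes constants depending only on $v,a,\beta,C_\beta,T$.

*Example 3.2.* Suppose $\mathcal H$ is norm-equivalent to the Sobolev space $W^{\alpha,2}([0,1]^d)$ with $\alpha>d/2$. Its unit ball has entropy of order $\epsilon^{-d/\alpha}$ both in the uniform norm and in $L^2$ [10]. So (3.1) holds with $v=d/\alpha$, and fine grids show that this order is exact.

*Definition 3.3.* Let $\sigma^2(x)=\operatorname{Var}(y\mid x)\in[0,T^2]$. The noise index of $\rho$ is
$$
\nu_\rho=\int_0^{T^2}\rho_X\{x:\sigma^2(x)>u\}^{v/2}\,du .
$$
Up to normalization, this is the norm of $\sigma^2$ in the Lorentz space $L^{2/v,1}(\rho_X)$. We always have $\nu_\rho\le T^2$. If $\sigma(x)\le\bar\sigma$ for all $x$, Jensen's inequality gives
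$$
\nu_\rho\le\bar\sigma^{2-v}\,\mathcal E(f_\rho)^{v/2}. \tag{3.2}
$$

We use a standard exponential inequality.

**Lemma 3.4.** *Let $\zeta_1,\dots,\zeta_n\in[0,1]$ be adapted to a filtration, and let $\bar\zeta_i$ be the conditional mean of $\zeta_i$ given the past. Let $Z$ be either $\sum_i(\zeta_i-2\bar\zeta_i)$ or $\sum_i(\bar\zeta_i/2-\zeta_i)$. Then $\mathbb Ee^Z\le1$, and so $Z\le t$ with confidence $1-e^{-t}$.*

*Proof.* Use $e^\zeta\le1+2\zeta$ and $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$, and condition successively. □

For $I\subseteq\{1,\dots,m\}$ and $K_x=K(x,\cdot)$, define
$$
A_I=\Lambda+\sum_{i\in I}K_{x_i}\otimes K_{x_i},\qquad \ell_I(x)=\langle K_x,A_I^{-1}K_x\rangle_K .
$$
The leverage $\ell_I(x)$ does not increase when $I$ grows. Write $\ell_i$ when $I=\{1,\dots,i\}$, so that $H_{ii}=\ell_m(x_i)$. Put
$$
b=\frac{e^2a}{s(1-s)},\qquad k=(2b\Lambda^{-s})^r,\qquad\text{so that}\qquad\frac km=\Big(\frac{2b}{m\lambda^s}\Big)^r. \tag{3.3}
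$$
The log-determinant in the next proof is the information gain of [12], up to a factor of 2. The argument for (3.6) is the elliptical potential count from bandit theory [13, 14].

**Lemma 3.5.** *Assume (3.1). For any $n$ points, the decreasingly ordered eigenvalues of their Gram matrix divided by $n$ satisfy*
$$
\mu_j\le e^2(a/j)^{1/s}. \tag{3.4}
$$
*For every sample, every $I$ and every $w>0$,*
$$
\sum_{i\in I}H_{ii}\le b\,(|I|/\Lambda)^s, \tag{3.5}
$$
$$
\#\{i\le m:\ell_{i-1}(x_i)>w\}\le k\max\{1,1/w\}^r. \tag{3.6}
$$

*Proof.* In the normalized metric, the restriction of $B_1$ to the points is an ellipsoid with semiaxes $\sqrt{\mu_j}$. It contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. If $\mu_j>0$, comparison of volumes shows that at least $e^j$ balls of radius $\sqrt{\mu_j}/e$ are needed to cover it. Now (3.1) gives (3.4).

It follows that $\#\{j:\mu_j>u\}\le e^2au^{-s}$. For the Gram matrix $\mathbf K_I$ of $(x_i)_{i\in I}$, this yields
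$$
\log\det(1+\mathbf K_I/\Lambda)=\int_0^\infty\frac{\#\{j:|I|\mu_j>\Lambda u\}}{1+u}\,du\le b\,(|I|/\Lambda)^s, \tag{3.7}
$$
because $\int_0^\infty u^{-s}(1+u)^{-1}du\le1/(s(1-s))$. Then (3.5) follows from
$$
\sum_{i\in I}H_{ii}\le\sum_{i\in I}\ell_I(x_i)=\operatorname{tr}\mathbf K_I(\mathbf K_I+\Lambda)^{-1}\le\log\det(1+\mathbf K_I/\Lambda).
$$

For (3.6) it suffices to treat $w\le1$. Let $I$ be the set being counted. The rank-one update formula for determinants and the monotonicity of leverages give
$$
\det(1+\mathbf K_I/\Lambda)=\prod_{i\in I}\big(1+\ell_{I\cap\{1,\dots,i-1\}}(x_i)\big)\ge(1+w)^{|I|}.
$$
By (3.7), $|I|w/2\le b(|I|/\Lambda)^s$, that is, $|I|\le kw^{-r}$. □

**Proposition 3.6.** *Assume (3.1). For $t>0$, with confidence $1-3e^{-t}$,*
$$
m\mathcal S_1\le4b\nu_\rho\lambda^{-s}+2T^2k+18T^2t .
$$

*Proof.* Given the inputs, $m\mathcal S_1$ has mean $V=\sum_i\sigma^2(x_i)H_{ii}$. Set
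$$
n_u=\#\{i:\sigma^2(x_i)>u\},\qquad P_u=\rho_X\{\sigma^2>u\},\qquad Z_u=(n_u-2mP_u)_+ .
$$
Apply (3.5) to each level set of $\sigma^2$. Since $b\Lambda^{-s}Z_u^s\le k^{1-s}Z_u^s\le k+Z_u$, we obtain
$$
V\le b\Lambda^{-s}\int_0^{T^2}n_u^s\,du\le2b\nu_\rho\lambda^{-s}+T^2k+\int_0^{T^2}Z_u\,du .
$$
Lemma 3.4 gives $\mathbb Ee^{Z_u}\le2$. By Jensen's inequality, $\mathbb E\exp(T^{-2}\int_0^{T^2}Z_u\,du)\le2$. So the last integral is at most $T^2t$ with confidence $1-2e^{-t}$.

A convex 1-Lipschitz function $F$ of independent variables in $[-T,T]$ satisfies $\mathbb P\{F>\mathbb EF+u\}\le e^{-u^2/(8T^2)}$ [11, Theorem 6.10]. Given the inputs, apply this to $F(y)=|H^{1/2}\xi|$, whose mean is at most $\sqrt V$. With confidence $1-e^{-t}$ we get $m\mathcal S_1=F^2\le2V+16T^2t$. □

The next proposition is the main step. Its remainder involves the count $k$, which can be polynomially smaller than the usual effective dimension $\lambda^{-s}$.

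The proof borrows Gaussian smoothing from PAC-Bayes margin bounds [15], and a prior learned from part of the sample from [16]. PAC-Bayes arguments were used for lower bounds on quadratic forms in [17]. Here the prior covariance is chosen so that (3.6) controls the smoothing error, and the amount of smoothing varies with the level so that no logarithm appears.

**Proposition 3.7.** *Assume (3.1). For $t>0$, with confidence $1-e^{-t}$, every $f\in\mathcal H$ satisfies*
$$
\int\min\{f^2,4T^2\}\,d\rho_X\le C_v\Big\{\|f\|_{\mathbf x}^2+\lambda\|f\|_K^2+\frac{T^2(k+1+t)}m\Big\}. \tag{3.8}
$$

*Proof.* The case $m=1$ is trivial. Otherwise let $n=\lfloor m/2\rfloor\ge m/3$.

It suffices to prove the claim for $f$ in a fixed finite-dimensional subspace $\mathcal V\subseteq\mathcal H$. Indeed, along an increasing sequence of such subspaces with dense union, the corresponding events decrease, and both sides of (3.8) are continuous in $f$.

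*Step 1: the smoothing error.* Fix $0<\gamma\le1$. Define the increasing function
$$
\psi(\ell)=e^{-\gamma/(2\ell)}=\int_0^\infty\mathbf 1\{\ell>\gamma/(2w)\}\,e^{-w}\,dw,\qquad\psi(0)=0 .
$$
By (3.6), with $c_r=1+2^r\Gamma(r+1)$,
$$
\sum_{i\le n}\psi(\ell_{i-1}(x_i))\le k\int_0^\infty\max\{1,2w/\gamma\}^re^{-w}\,dw\le c_rk\gamma^{-r}.
$$
Let $\Psi=\int\psi(\ell_n(x))\,d\rho_X(x)$. The conditional mean of $\psi(\ell_{i-1}(x_i))$ is $\int\psi(\ell_{i-1})\,d\rho_X$, which is at least $\Psi$. Apply Lemma 3.4 to the first $n$ points, and then conditionally to the next $n$ points. With confidence $1-2e^{-t}$,
$$
\frac n2\Psi\le c_rk\gamma^{-r}+t,\qquad\sum_{i=n+1}^{2n}\psi(\ell_n(x_i))\le2n\Psi+t. \tag{3.9}
$$

*Step 2: one level.* Fix $u>0$ and condition on $x_1,\dots,x_n$. Equip $\mathcal V$ with the Euclidean norm
$$
\|f\|_A^2=\Lambda\|f\|_K^2+\sum_{i\le n}f(x_i)^2 .
$$
Let $Q_f$ be the Gaussian measure on this Euclidean space with mean $f$ and covariance $u^2/\gamma$ times the identity.

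We have $h(x)^2\le\ell_n(x)\|h\|_A^2$ for all $h$. So for $g\sim Q_f$, the variable $g(x)-f(x)$ is centered normal with variance at most $u^2\ell_n(x)/\gamma$. Its absolute value exceeds $u$ with probability at most $\psi(\ell_n(x))$. Therefore
$$
\mathbf 1\{|f(x)|>3u\}-\psi(\ell_n(x))\le Q_f\{g:|g(x)|>2u\}\le\mathbf 1\{|f(x)|>u\}+\psi(\ell_n(x)). \tag{3.10}
$$
Define
$$
G(g)=\frac n2\,\rho_X\{|g|>2u\}-\sum_{i=n+1}^{2n}\mathbf 1\{|g(x_i)|>2u\}.
$$
By Lemma 3.4, Fubini's theorem and Markov's inequality, $\int e^G\,dQ_0\le e^t$ with confidence $1-e^{-t}$. On this event, Jensen's inequality gives, for all $f\in\mathcal V$,
$$
\int G\,dQ_f\le\mathrm{KL}(Q_f\|Q_0)+t=\frac{\gamma\|f\|_A^2}{2u^2}+t .
$$
Combine this with (3.9) and (3.10). With confidence $1-3e^{-t}$, all $f\in\mathcal V$ satisfy
$$
\frac n2\,\rho_X\{|f|>3u\}\le\sum_{i=n+1}^{2n}\mathbf 1\{|f(x_i)|>u\}+\frac{\gamma\|f\|_A^2}{2u^2}+5c_rk\gamma^{-r}+7t. \tag{3.11}
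$$

*Step 3: summing the levels.* For $j\ge1$, use (3.11) with
$$
u_j=2^{1-j}T/3,\qquad\gamma_j=2^{-j/r},\qquad t_j=t+j+1 .
$$
The total failure probability is at most $3\sum_je^{-t_j}<e^{-t}$. Every real number $z$ satisfies
$$
\min\{z^2,4T^2\}\le36\sum_ju_j^2\,\mathbf 1\{|z|>3u_j\},\qquad\sum_ju_j^2\,\mathbf 1\{|z|>u_j\}\le\frac43z^2 .
$$
Multiply (3.11) by $36u_j^2=16T^24^{-j}$ and sum over $j$:
$$
\frac n2\int\min\{f^2,4T^2\}\,d\rho_X\le48\sum_{i=n+1}^{2n}f(x_i)^2+18\|f\|_A^2\sum_j2^{-j/r}+16T^2\sum_j4^{-j}\big(5c_rk2^j+7t_j\big).
$$
All the series converge. Dividing by $n/2\ge m/6$ gives (3.8). □

## 4. Total Learning Rates

Define
$$
\Delta_m(\lambda)=\mathcal A_q(\lambda)+\frac{a\nu_\rho}{m\lambda^{v/2}}+T^2\Big(\frac{a}{m\lambda^{v/2}}\Big)^{2/(2-v)}+\frac{T^2}m .
$$

**Theorem 4.1.** *Assume (3.1). For every $p\in[1,\infty]$, $m\ge1$ and $\lambda>0$,*
$$
\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C_v\,\Delta_m(\lambda). \tag{4.1}
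$$
*Assume also (2.2), let $\nu_\rho\le\nu\le T^2$, and put $\lambda_*=\epsilon_m(\nu)^{1/\beta}$. With $\lambda=\lambda_*$,*
$$
\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C\epsilon_m(\nu). \tag{4.2}
$$
*With $\lambda=\max\{\lambda_*,1/m\}$, for every $0<\delta<1$, with confidence $1-\delta$,*
$$
\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C\Big\{\epsilon_m(\nu)+\big(1+\kappa^2M^{2-2/q}\big)\,m^{-\beta}\log\frac2\delta\Big\}. \tag{4.3}
$$

*Proof.* Propositions 2.2, 3.6 and 3.7, together with (3.3), show that for each $t>0$, with confidence $1-4e^{-t}$,
$$
\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C_v\big\{\mathcal S_2+\Delta_m(\lambda)+T^2t/m\big\}. \tag{4.4}
$$
Integrating in $t$, the positive part of the left side minus $C_v(\mathcal S_2+\Delta_m(\lambda))$ has mean at most $4C_vT^2/m$. Since $\mathbb E\mathcal S_2=\mathcal A_q(\lambda)$, we obtain (4.1).

If $\lambda\ge\lambda_*$, then $\lambda^{\beta+s}\ge\nu/m$ and $\lambda^\theta\ge1/m$. Also $(\theta-s)r=\beta$. Hence each of $\nu/(m\lambda^s)$, $(m\lambda^s)^{-r}$ and $1/m$ is at most $\lambda^\beta$, and
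$$
\Delta_m(\lambda)\le C\lambda^\beta\qquad\text{for }\lambda\ge\lambda_*. \tag{4.5}
$$
This gives (4.2).

By (1.2), $(f_\lambda-f_\rho)^2\le B:=2T^2+2\kappa^2M^{2-2/q}C_\beta\lambda^{\beta-1}$. Lemma 3.4 gives $\mathcal S_2\le2\mathcal A_q(\lambda)+Bt/m$ with confidence $1-e^{-t}$. For $\lambda\ge1/m$ we have $\lambda^{\beta-1}/m\le m^{-\beta}$. Taking $t=\log(5/\delta)$ in (4.4) proves (4.3). □

The term $m^{-\beta}$ in (4.3) comes from rare inputs at which $f_\lambda$ is large. Discarding blocks of data removes it, in the spirit of median-of-means methods [18], and validation also chooses $\lambda$.

Let $m\ge4$ and $n=\lfloor m/2\rfloor$. For each integer $1\le J\le n/2$, fix $2J$ disjoint blocks of size $\lfloor n/(2J)\rfloor$ among the first $n$ observations. A candidate is a triple $c=(J,U,l)$, where $U$ is a union of $J$ of these blocks and $l\in\mathbb Z$. Let $f_c$ be the projected solution of (1.3) computed from $U$ with $\lambda=2^l/m$. Put $W(c)=3J+2\log(2+|l|)$, and define $\hat f=f_{\hat c}$ by
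$$
\hat c\in\arg\min_c\Big\{\sum_{i>n}(f_c(x_i)-y_i)^2+32T^2W(c)\Big\}. \tag{4.6}
$$
The minimum exists because $W$ has finite sublevel sets. For $m<4$ put $\hat f=0$. This estimator uses only the data, the kernels, $p$ and $T$.

**Theorem 4.2.** *Assume (2.2) and (3.1). For every $0<\delta<1$, with confidence $1-\delta$,*
$$
\|\hat f-f_\rho\|_\rho^2\le C\Big\{\epsilon_m(\nu_\rho)+\frac{\log(2/\delta)}m\Big\}.
$$

*Proof.* Write $\epsilon=\epsilon_m(\nu_\rho)$ and $e_c=\|f_c-f_\rho\|_\rho^2$. Let $t=\log(7/\delta)$ and $J=\lceil t\rceil$. If $m<4$ or $J>n/2$, the trivial bound $4T^2$ suffices.

Otherwise choose $l$ so that $\lambda=2^l/m$ lies in $[\epsilon^{1/\beta},2\epsilon^{1/\beta})$. We have $m^{-\beta/\theta}\le\epsilon\le C$ and $1-1/\theta=(1-\beta/\theta)(1-1/s)$. Therefore
$$
(m\epsilon)^{1-1/s}\le m^{1-1/\theta}\le2^l\le Cm\epsilon .
$$
As $m\epsilon\ge1$, this gives $\log(2+|l|)\le Cm\epsilon$.

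Call a block bad if the average of $(f_\lambda-f_\rho)^2$ over it exceeds $16\|f_\lambda-f_\rho\|_\rho^2$. The blocks are independent, and each is bad with probability at most $1/16$. The probability of at least $J$ bad blocks is at most $4^J16^{-J}\le e^{-t}$. Outside this event, some $U$ has $\mathcal S_2\le16\mathcal A_q(\lambda)$, where $\mathcal S_2$ is computed on $U$.

Every $U$ has $|U|\ge m/12$, so $\Delta_{|U|}\le12^r\Delta_m$. Apply (4.4) to each of the at most $4^J$ sets $U$, with $t+2J$ in place of $t$, and use (4.5). With confidence $1-5e^{-t}$, there is a candidate $c^*$ with
$$
e_{c^*}\le C(\epsilon+t/m),\qquad W(c^*)\le C(m\epsilon+t). \tag{4.7}
$$

Now condition on the first $n$ observations. The variable $\zeta_c=(f_c(x)-y)^2-(f_\rho(x)-y)^2$ satisfies $|\zeta_c|\le4T^2$, $\mathbb E\zeta_c=e_c$ and $\mathbb E\zeta_c^2\le16T^2e_c$. Let $\eta=1/(32T^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
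$$
\mathbb Ee^{\pm\eta\zeta_c}\le\exp(\pm\eta e_c+\eta e_c/2).
$$
Moreover $\sum_ce^{-W(c)}\le\sum_{J\ge1}(4/e^3)^J\sum_{l\in\mathbb Z}(2+|l|)^{-2}<1$. So, with $n'=m-n$ and confidence $1-2e^{-t}$,
$$
\Big|\sum_{i>n}\zeta_c(x_i,y_i)-n'e_c\Big|\le\frac{n'e_c}2+32T^2(W(c)+t)\qquad\text{for all }c .
$$
Together with (4.6), this gives $e_{\hat c}\le3e_{c^*}+128T^2(W(c^*)+t)/n'$. Insert (4.7). □

Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$.

**Corollary 4.3.** *Assume (3.1), and let $f_\rho=L_K^{\beta/2}g$ with $g\in L^2_{\rho_X}$ and $0<\beta\le1$. Then Theorems 4.1 and 4.2 hold with $C_\beta=M^{(2/q-1)\beta}\|g\|_\rho^2$.*

*Proof.* By the spectral theorem, $\mathcal A_2(\lambda)=\lambda\langle f_\rho,(L_K+\lambda)^{-1}f_\rho\rangle_\rho\le\lambda^\beta\|g\|_\rho^2$. By (1.2), $\mathcal A_q(\lambda)\le\mathcal A_2(M^{2/q-1}\lambda)$. □

We now place these bounds beside earlier ones.

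Already with $\nu=T^2$, which needs no information on the noise, (4.3) implies the rate (1.1) of [1] and replaces $(1+\beta)v$ by $v$. The exponents in (4.2) and Theorem 4.2 are never smaller than that of (1.1), and for $\beta<1$ they are not capped at $\beta$. Their constants involve $M$ and $p$ only through $a$ and $C_\beta$.

Kloft and Blanchard [4] and Suzuki [5] obtain the rate $m^{-2/(2+v)}$ for MKL under no-correlation and incoherence conditions, respectively. They track the dependence on $M$ in terms of the individual kernels, which we do not attempt. Steinwart, Hush and Scovel [6] obtain the exponent $2\beta/(2\beta+v)$ for one kernel under a sup-norm interpolation condition. See [19] for recent results on more general regularized methods. These exponents do not improve as the noise vanishes.

The closest kernel result is [7, Corollary 1]. Assume the source condition of Corollary 4.3 and $\operatorname{tr}L_K^s<\infty$. Then a randomized truncated ridge estimator has expected error of order
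$$
\min\Big\{\big(\mathcal E(f_\rho)/m\big)^{\beta/(\beta+1)}+m^{-\beta},\ \ m^{-\beta/(\beta+s)}\Big\}.
$$
Its noiseless exponent is $\beta/\min\{1,\beta+s\}$. Ours is $\beta/(\beta+s-s\beta)$, which is strictly larger whenever $\beta<1$. Their capacity condition concerns only $\rho_X$, whereas (3.1) concerns all samples. Remark 5.4 shows that this difference is essential.

Under empirical entropy conditions, Rakhlin, Sridharan and Tsybakov [21] obtain the rate $m^{-2/(2+v)}$. Srebro, Sridharan and Tewari [20, Theorem 1] prove an optimistic bound in terms of Rademacher complexity. For a projected ball of radius $R\ge1$ with best risk $L$, it gives an estimation error of order $\sqrt{LR^v/m}+R^v/m$, up to powers of $\log m$. Our noiseless exponent can be extracted from that bound with a logarithmic loss. For fixed positive noise, that bound is polynomially slower than (4.2). A crossover between noisy and noiseless rates under Gaussian design is studied in [22].

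To our knowledge, the sharp rate (1.4), its attainment by (1.3), and the lower bounds below are new.

## 5. Discussion on Optimality

A noise profile is a nonincreasing function $\tau:[0,T^2)\to[0,1]$. Fix $\beta$ and $C_\beta$. Let $\mathcal P(\tau)$ be the set of distributions on $X\times[-T,T]$ that satisfy (2.2) and
$$
\rho_X\{\sigma^2>u\}\le\tau(u)\qquad\text{for }0\le u<T^2 .
$$
On this set, $\nu_\rho\le\nu(\tau):=\int_0^{T^2}\tau(u)^s\,du$. We consider two situations.

- **(A)** The kernels are arbitrary, subject to (3.1) and to $\log\mathcal N_2(B_1,\epsilon)\ge a'\epsilon^{-v}$ for some $a'>0$ and all small $\epsilon$. The profile is $\tau=p_0\mathbf 1_{[0,\bar\sigma^2)}$, with any $p_0\in[0,1]$ and $\bar\sigma\in[0,T]$.
- **(B)** The profile is arbitrary. The space is $X=\{0\}\cup\{1/i:i\ge1\}$. The kernel $K_1$ vanishes except for $K_1(1/i,1/i)=i^{1-1/s}$, and any other kernels are zero.

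**Theorem 5.1.** *In both situations (3.1) holds, and there is $c>0$, independent of $m$, $\delta$ and $\tau$, with the following property. For every $m\ge1$, every $0<\delta\le1/100$ and every estimator $\tilde f$, some $\rho\in\mathcal P(\tau)$ satisfies*
$$
\mathbb P\bigg\{\|\tilde f-f_\rho\|_\rho^2\ge c\Big(\epsilon_m(\nu(\tau))+\min\Big\{1,\frac{\log(1/\delta)}m\Big\}\Big)\bigg\}>\delta .
$$
*In particular, the minimax expected error over $\mathcal P(\tau)$ is at least $c\,\epsilon_m(\nu(\tau))/100$.*

Thus (4.2) is optimal, and Theorem 4.2, combined with the trivial bound $4T^2$, is optimal for every $\delta\le1/100$. The proof needs points at which values can be interpolated cheaply.

**Lemma 5.2.** *In both situations (3.1) holds. There is a constant $D$ such that, for every $N\ge1$, there are distinct points $\omega_0,\dots,\omega_N$ with this property: for all real $h_1,\dots,h_N$, some $f\in\mathcal H$ satisfies*
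$$
f(\omega_0)=0,\qquad f(\omega_i)=h_i\ \ (1\le i\le N),\qquad\|f\|_{2,q}^2\le D\sum_{i=1}^Nd_ih_i^2. \tag{5.1}
$$
*Here $d_i=N^{1/s-1}$ in (A), and $d_i=i^{1/s-1}$ in (B).*

*Proof.* Consider an ellipsoid with squared semiaxes $\mu_1\ge\mu_2\ge\cdots$, padded with zeros, and let $\mu>0$. Projection onto the axes with $\mu_j>\mu$ moves its points by at most $\sqrt\mu$. By comparison of volumes, the projection has a $\sqrt\mu$-net with at most $\prod_{\mu_j>\mu}3\sqrt{\mu_j/\mu}$ points.

Suppose the normalized Gram eigenvalues of a sample $\mathbf u$ satisfy $\mu_j\le a_1j^{-1/s}$ for all $j$. Suppose also that $\mu_d\le\mu:=\eta a_1d^{-1/s}$ for some $d\ge1$ and $0<\eta\le1$. Since $\sum_{j\le d}\log(d/j)\le d$, we get
$$
\log\mathcal N_{2,\mathbf u}(B_1,2\sqrt\mu)\le d\big(\log(3/\sqrt\eta)+1/v\big). \tag{5.2}
$$

In (B), the kernel is continuous and positive semidefinite. If a sample has relative frequency $w_i$ at $1/i$, its nonzero normalized eigenvalues are the nonzero numbers $w_ii^{1-1/s}$. Hence $1\ge\mu_j\sum_{i\le j}i^{1/s-1}\ge\mu_j\,sj^{1/s}$, so we may take $a_1=1/s$. For $\epsilon\ge2\sqrt{a_1}$ the covering number is 1. For smaller $\epsilon$, (5.2) with $\eta=1$ and $d=\lceil(4a_1/\epsilon^2)^s\rceil$ proves (3.1). Property (5.1) holds with $\omega_0=0$, $\omega_i=1/i$ and $D=1$.

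In (A), (3.4) allows $a_1=e^2a^{1/s}$. If $\mu_d\le\mu$ held for every sample, then for small $\eta$, (5.2) would give
$$
a'(4\eta a_1)^{-s}\le\log(3/\sqrt\eta)+1/v .
$$
This fails for a sufficiently small $\eta$ that does not depend on $d$. Fix such an $\eta$ and take $d=4(N+1)$. Then some sample, of size $n$ say, has $\mu_d>\mu$. Its Gram matrix dominates $n\mu P$, where $P$ is an orthogonal projection of rank $d$.

We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form of [23, Theorem 2] with the identity operator and parameter $1/2$. It says that an $n\times n$ orthogonal projection of rank $4j$ has a principal $j\times j$ submatrix whose eigenvalues are at least $j/n$.

We obtain $N+1$ points whose Gram matrix has all eigenvalues at least $(N+1)\mu\ge c'N^{1-1/s}$, with $c'>0$ independent of $N$. The points are distinct because this matrix is nonsingular. The minimum-norm interpolant has $\|f\|_K^2\le N^{1/s-1}\sum_ih_i^2/c'$. Now apply (1.2). □

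Take masses $p_i>0$ with $\sum_{i=1}^Np_i\le1$, and numbers $0<h_i\le\sigma_i\le T$. For $\varepsilon\in\{\pm1\}^N$, define $\rho_\varepsilon$ as follows. The point $\omega_i$ has mass $p_i$, and there $y$ takes values in $\{\pm\sigma_i\}$ with mean $\varepsilon_ih_i$. The remaining mass is at $\omega_0$, where $y=0$. The conditional variance at $\omega_i$ is $\sigma_i^2-h_i^2$. Put $S=\sum_ip_ih_i^2$. The next lemma is Assouad's argument [24].

**Lemma 5.3.** *If $mp_ih_i^2\le\sigma_i^2/2$ for all $i$, then every estimator has excess error at least $S/16$ with probability at least $1/64$ under some $\rho_\varepsilon$.*

*Proof.* Two distributions that differ only in $\varepsilon_i$ have Hellinger affinity
$$
1-p_i+p_i\sqrt{1-h_i^2/\sigma_i^2}\ge1-\frac1{2m}.
$$
Their $m$-fold products $P,P'$ have affinity at least $1/2$. Le Cam's inequality then gives $\sum\min\{P,P'\}\ge\frac12(\frac12)^2=1/8$.

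Let $g_i$ be the estimator's value at $\omega_i$, truncated to $[-h_i,h_i]$. The excess error is at least $Z=\sum_ip_i(g_i-\varepsilon_ih_i)^2$, and $Z\le4S$. Since $(g_i-h_i)^2+(g_i+h_i)^2\ge2h_i^2$, uniformly random signs give $\mathbb EZ\ge S/8$. Therefore $\mathbb P\{Z\ge S/16\}\ge1/64$, and the same holds for some fixed $\varepsilon$. □

*Proof of Theorem 5.1.* Put $c_0=\min\{1/2,T^2,C_\beta D^{-\beta}\}$. In each construction we take $p_i=\lambda_0d_i$ for some $\lambda_0>0$. Testing (2.1) with $0$ and with the interpolant in (5.1) gives
$$
\mathcal A_q(\lambda)\le S\min\{1,D\lambda/\lambda_0\}\le S(D\lambda/\lambda_0)^\beta .
$$
So (2.2) holds whenever
$$
S\le c_0\lambda_0^\beta. \tag{5.3}
$$
We treat the three terms of the bound separately. The theorem follows by choosing the largest.

*The term $m^{-\beta/\theta}$.* In both situations (5.1) holds with $d_i=N^{1/s-1}$. Take
$$
N=\lfloor m^{s(1-\beta)/\theta}\rfloor\in[1,m],\qquad p_i=\frac1{2m},\qquad h_i^2=\sigma_i^2=c_0 .
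$$
These distributions are noiseless, and $\lambda_0=N^{1-1/s}/(2m)$. We have $S/\lambda_0^\beta=c_0N^{\theta/s}(2m)^{\beta-1}\le c_0$, which is (5.3). Lemma 5.3 applies, and $S=c_0N/(2m)\ge c_0m^{-\beta/\theta}/4$.

*The noise term.* Let $\lambda_0=(\nu(\tau)/m)^{1/(\beta+s)}$, so that the term equals $\lambda_0^\beta$. Fix $R\ge1$ with $T^2(R^{-\beta/\theta}+R^{-r})\le1/2$. If $\lambda_0^\theta<R/m$, the previous construction suffices. Otherwise
$$
\frac{T^2}m+T^2(m\lambda_0^s)^{-r}\le\frac{\lambda_0^\beta}2. \tag{5.4}
$$
Put $n(u)=\lfloor(\tau(u)/\lambda_0)^s\rfloor$. For $i\ge1$, let $\sigma_i^2$ be the length of the interval $\{u\in[0,T^2):n(u)\ge i\}$. Let $N$ be the number of positive $\sigma_i$. Since $\sum_i\sigma_i^2=\int_0^{T^2}n(u)\,du$ and $\nu(\tau)\lambda_0^{-s}=m\lambda_0^\beta$,
$$
m\lambda_0^\beta-T^2\le\sum_i\sigma_i^2\le m\lambda_0^\beta. \tag{5.5}
$$
By (5.4), $N\ge1$. With $d_i$ as in Lemma 5.2, set
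$$
p_i=\lambda_0d_i,\qquad h_i^2=c_0\sigma_i^2\min\{1,1/(mp_i)\}.
$$

If $\sigma_i^2>u$, then $i\le n(u)$ and $d_i\le n(u)^{1/s-1}$. In (A), the latter holds because $n(u)\in\{0,N\}$. Hence
$$
\sum_{i:\,\sigma_i^2>u}p_i\le\lambda_0n(u)^{1/s}\le\tau(u).
$$
This verifies the noise constraint, and the case $u=0$ shows that $\sum_ip_i\le1$.

Next, $S=c_0\sum_i\sigma_i^2\min\{p_i,1/m\}$, so (5.5) gives (5.3). Since $d_i\ge i^{1/s-1}$, at most $(m\lambda_0)^{-sr}$ indices have $p_i<1/m$. By (5.4) and (5.5),
$$
S\ge c_0\Big(\lambda_0^\beta-\frac{T^2}m-T^2(m\lambda_0^s)^{-r}\Big)\ge\frac{c_0}2\lambda_0^\beta .
$$
Lemma 5.3 applies because $c_0\le1/2$.

*The confidence term.* Take $N=1$, $h_1^2=\sigma_1^2=c_0$ and $p_1=\lambda_0=\min\{1/2,\log(1/\delta)/(4m)\}$. The two distributions are noiseless and satisfy (5.3). Under either one, every observation equals $(\omega_0,0)$ with probability
$$
(1-p_1)^m\ge e^{-2mp_1}\ge\sqrt\delta>\delta .
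$$
On that sample, the excess error is at least $c_0p_1$ for one of the two signs. □

*Proof of Theorem 1.2.* The upper bound follows from (4.2) and (3.2) with $\bar\sigma=T$. For the lower bound, use situation (A) with $\bar\sigma=T$ and $p_0=\mathcal E_*/T^2$. Every distribution in $\mathcal P(\tau)$ then has $\mathcal E(f_\rho)\le\mathcal E_*$, and $\nu(\tau)=T^{2-v}\mathcal E_*^{v/2}$. □

*Remark 5.4.* The supremum over samples in (3.1) cannot be replaced by an eigenvalue condition on $L_K$. Given $m$, put
$$
\mu=\tfrac12m^{-1/\min\{1,\beta+s\}},\qquad N=\lfloor\mu^{-s}\rfloor\in[1,2m],\qquad p_i=\frac1{2m}.
$$
On $X=\{\omega_0,\dots,\omega_N\}$, let $K$ vanish except for $K(\omega_i,\omega_i)=2m\mu\le1$ for $i\ge1$. Then $L_K$ has $N$ nonzero eigenvalues, all equal to $\mu$, and $\operatorname{tr}L_K^s\le1$.

Since $m\mu^{\beta+s}\le1$, we have $N/(2m)\ge\mu^\beta/4$. So we can choose a common value $h_i=\sigma_i\le T$ with $S=\min\{1,T^2\}\mu^\beta/4$. The distributions $\rho_\varepsilon$ are noiseless, and $\|L_K^{-\beta/2}f_\rho\|_\rho^2=S\mu^{-\beta}\le1$. Lemma 5.3 gives a lower bound of order $m^{-\beta/\min\{1,\beta+s\}}$.

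Thus the noiseless rate of [7] is optimal in the worst case over the kernels and distributions allowed there. For every $\beta<1$, the two capacity conditions lead to different noiseless exponents.

## 6. Further Study

Three points are not settled here.

First, algorithm (1.3) attains the optimal rate in expectation, but its confidence bound (4.3) has the additional term $m^{-\beta}$. Estimator (4.6) removes this term by examining exponentially many subsets. If $\delta$ is prescribed, the proof needs only one value of $J$, and the number of subsets is then polynomial in $1/\delta$. A single convex program with the guarantee of Theorem 4.2 would be preferable.

Second, Theorem 5.1 treats all kernels of exact capacity for one-level profiles, and all profiles for one kernel. A particular kernel may admit a smaller noise index when the variance is spread over many scales.

Third, the constant $a$ of the sum kernel may grow with $M$. For $q<2$, the unit ball of $\|\cdot\|_{2,q}$ can be much smaller than $B_1$. Using only its entropy, with no loss in $M$, would require a replacement for the leverage arguments of Section 3.

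## References

[1] S.-G. Lv and J.-D. Zhu, "Error bounds for $l^p$-norm multiple kernel learning with least square loss," *Abstract and Applied Analysis*, vol. 2012, Article ID 915920, 2012.

[2] G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan, "Learning the kernel matrix with semidefinite programming," *Journal of Machine Learning Research*, vol. 5, pp. 27–72, 2004.

[3] M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien, "$l_p$-norm multiple kernel learning," *Journal of Machine Learning Research*, vol. 12, pp. 953–997, 2011.

[4] M. Kloft and G. Blanchard, "On the convergence rate of $l_p$-norm multiple kernel learning," *Journal of Machine Learning Research*, vol. 13, pp. 2465–2502, 2012.

[5] T. Suzuki, "Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies," arXiv:1111.3781.

[6] I. Steinwart, D. Hush, and C. Scovel, "Optimal rates for regularized least squares regression," in *Conference on Learning Theory*, 2009.

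[7] K.-S. Jun, A. Cutkosky, and F. Orabona, "Kernel truncated randomized ridge regression: optimal rates and low noise acceleration," in *Advances in Neural Information Processing Systems*, 2019; arXiv:1905.10680.

[8] N. Aronszajn, "Theory of reproducing kernels," *Transactions of the American Mathematical Society*, vol. 68, pp. 337–404, 1950.

[9] C. A. Micchelli and M. Pontil, "Learning the kernel function via regularization," *Journal of Machine Learning Research*, vol. 6, pp. 1099–1125, 2005.

[10] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Matematicheskii Sbornik*, vol. 73, 1967.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[12] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: no regret and experimental design," in *International Conference on Machine Learning*, 2010.

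[13] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Chapter 19, Cambridge University Press, 2020.

[14] H. Flynn and D. Reeb, "Tighter confidence bounds for sequential kernel regression," in *Artificial Intelligence and Statistics*, 2025.

[15] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Advances in Neural Information Processing Systems*, 2002.

[16] A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor, "Tighter PAC-Bayes bounds," in *Advances in Neural Information Processing Systems*, 2006.

[17] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probability Theory and Related Fields*, vol. 166, 2016.

[18] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *Journal of Machine Learning Research*, vol. 17, 2016.

[19] M. Schölpple, F. Liu, and I. Steinwart, "Self-regularized learning methods," arXiv:2603.17160, 2026.

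[20] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896.

[21] A. Rakhlin, K. Sridharan, and A. B. Tsybakov, "Empirical entropy, minimax regret and minimax risk," *Bernoulli*, vol. 23, 2017.

[22] H. Cui, B. Loureiro, F. Krzakala, and L. Zdeborová, "Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime," in *Advances in Neural Information Processing Systems*, 2021.

[23] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel Journal of Mathematics*, vol. 190, 2012; arXiv:0911.1114.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Chapter 2, Springer, 2009.
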